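# Warm Starts Fail, Frozen Sweeps Succeed: Exploration in Reinforcement Learning with One Langevin Step per Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin exploration is attractive in reinforcement learning (RL) because it needs only noisy gradient steps. Its guarantees, however, use a growing number of full-gradient steps per episode, while implementations use a handful. We show that for the LMC-LSVI algorithm of Ishfaq et al. this gap is real. With $J$ warm-started steps per episode, any temperature and polylogarithmically many chains, its regret over $K$ episodes is $\tilde\Omega(K/\sqrt J)$ on a linear Markov decision process (MDP) of horizon $\lceil\log K\rceil$. We then show that a different schedule closes the gap. Stochastic gradient Langevin dynamics with frozen targets and **one replayed transition per environment step** has regret $\tilde O(d^{3/2}H^2\sqrt T)$, where $d$ is the number of features, $H$ is the horizon and $T=KH$. Each step takes time linear in $d$. A more general bound depends only on the effective dimension and the parameter norm, so it also covers overparameterized linear models.

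## 1 Introduction

An RL agent has to explore, and it has to do so within a computational budget. Deep Q-learning spends about one minibatch gradient per action (Mnih et al., 2015). Methods with regret guarantees spend far more. In linear MDPs, both optimistic methods (Jin et al., 2020; He et al., 2023) and Thompson sampling (Zanette et al., 2020) invert covariance matrices and repeatedly refit the whole history.

Ishfaq et al. (2024a) proposed removing the inversions with Langevin Monte Carlo (LMC). Their algorithm, LMC-LSVI, keeps a Langevin chain for each stage and continues it from one episode to the next. Their analysis prescribes about $\kappa_k$ full-gradient steps in episode $k$, where the condition number $\kappa_k$ can be as large as $k$. Their deep RL experiments use one to four minibatch steps. The loss changes little between episodes, so one might hope that the warm start makes a few steps enough. We ask whether it does, and whether any Langevin method explores provably on this budget.

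**Main contributions.**

- *Warm starts are not enough* (Theorem 4.2). To reach $\tilde O(\sqrt K)$ regret, LMC-LSVI needs $J=\tilde\Omega(K)$ steps per episode at every temperature. With a constant number of steps, its average regret is still $1/\mathrm{poly}(H)$ after exponentially many episodes in $H$. Incomplete updates amplify a small fluctuation at every stage, and the agent's own data do not correct this.
- *One stochastic gradient is enough* (Theorem 4.3). Our algorithm, SGLD-LSVI, has $\sqrt T$ regret with $\tilde O(d|\mathcal A|)$ worst-case time per step. Up to logarithms, this is the time needed to read the features of the current state. It forms no matrix, uses no variance reduction, and needs no assumption on condition numbers.
- *The regret need not depend on the number of weights.* The Langevin noise limits how much a value function can overfit the buffer. We use this in place of the usual covering argument.

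## 2 Preliminary

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide logarithmic factors.

An episodic MDP has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. We write $V_h^\pi$ for the value of a policy and $V_h^*,Q_h^*$ for the optimal values. The initial states $x_1^1,\dots,x_1^K$ are arbitrary but fixed in advance. If policy $\pi^k$ is used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

Given features $\phi(x,a)\in\mathbb R^d$, weights $w^1,\dots,w^M$ at stage $h$ define
$$Q_h(x,a)=\min\Big\{\max_{i\le M}\phi(x,a)^\top w^i,\ H-h+1\Big\}^+,\qquad V_h(x)=\max_aQ_h(x,a),\tag{1}$$
with $V_{H+1}=0$. Actions are greedy, and ties follow a fixed order.

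**LMC-LSVI.** Each stage has $M$ chains, initially zero. Let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top}$. In episode $k$, for $h=H,\dots,1$, the algorithm forms the loss
$$L_h^k(w)=\sum_{\tau<k}\big[r_h^\tau+V_{h+1}^k(x_{h+1}^\tau)-w^\top\phi_h^\tau\big]^2+\|w\|^2 .$$
Each chain resumes where it stopped and takes $J$ steps
$$w\leftarrow w-\eta\nabla L_h^k(w)+\sqrt{2\eta/\beta}\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I),\qquad \eta=\frac1{4\lambda_{\max}(\Lambda_h^k)}.\tag{2}$$
Then (1) gives $Q_h^k$ and $V_h^k$. The ridge and step size are those prescribed by Ishfaq et al. (2024a). The case $M=1$ is their Algorithm 1, and $M>1$ is their multi-sampling version.

## 3 Stochastic Gradient Langevin Dynamics for Reinforcement Learning

We first describe the sampler. Its input is a number of steps $n$ and at most $K$ examples $(\phi_\tau,y_\tau)$, padded with zeros to exactly $K$. Set
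$$\rho=\min\Big\{\frac12,\frac{\log K}{n}\Big\},\qquad \gamma_t=\tfrac12(1-\rho)^t\ \ (0\le t<n),\qquad\gamma_n=0 .$$
The $M$ chains start at zero. Step $t$ draws one uniform index $\tau_t$, shared by all chains, puts $\varphi_t=\phi_{\tau_t}$, and updates
$$w^i_{t+1}=w^i_t-\gamma_t(\varphi_t^\top w_t^i-y_{\tau_t})\varphi_t+\sigma_n\sqrt{2(\gamma_t-\gamma_{t+1})}\,\epsilon_t^i,\qquad\epsilon^i_t\sim\mathcal N(0,I).\tag{3}$$
Before the last step, $\gamma_t-\gamma_{t+1}=\rho\gamma_t$. So (3) is stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) at constant temperature.

A *sweep* on a buffer calls the sampler for $h=H,\dots,1$. Stage $h$ uses the labels $y_\tau=r_h^\tau+V_{h+1}(x_{h+1}^\tau)$, where $V_{h+1}$ comes from the finished call at stage $h+1$ through (1). A label is computed only when its index is drawn.

The agent acts on the last finished sweep while it runs a longer one. It monitors the *shortfall* $Z_k=V_1(x_1^k)-\sum_hr_h^k$, the predicted return minus the realized return. The parameters $\lambda,M,\sigma_n,b_n$ are set in Section 4.

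> **Algorithm 1: SGLD-LSVI with replay ratio $J$**
>
> 1. Begin a *cycle*. Let $\mathcal D$ be all episodes so far, set $m=1$, and take any acting policy.
> 2. Begin a *period*. Start a sweep on $\mathcal D$ with $n=\min\{Jm,\lfloor K/\lambda\rfloor\}$.
> 3. Play $m$ episodes with the acting policy. After each action, perform $J$ steps of the sweep.
> 4. If $m\ge2$ and, after any of these episodes, the period's total shortfall exceeds $3b\sqrt{mH}$, go to line 1 at once.
> 5. Otherwise, adopt the sweep's value functions and greedy policy. Set $b=b_n$, double $m$, and go to line 2.

A sweep has $nH\le JmH$ steps, so it finishes within its period. The next proposition explains why a short run of (3) can explore.

**Proposition 3.1.** Write $y_\tau=\phi_\tau^\top\theta+\varepsilon_\tau$. Let $U_n=I$, $U_t=(I-\gamma_t\varphi_t\varphi_t^\top)U_{t+1}$ and $v_t=\gamma_tU_{t+1}^\top\varphi_t$. Given the indices, the outputs of the sampler are independent $\mathcal N(\bar w,\sigma_n^2\Psi)$ vectors, where
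$$\bar w=\theta-U_0^\top\theta+\sum_t\varepsilon_{\tau_t}v_t,\qquad\Psi=2\sum_t(\gamma_t-\gamma_{t+1})U_{t+1}^\top U_{t+1}.$$
For every sequence of indices,
$$U_0^\top U_0+\sum_tv_tv_t^\top\preceq\Psi\preceq I.\tag{4}$$

The two terms on the left of (4) measure unfinished optimization and gradient noise. The injected noise dominates both in every direction, whether or not the chain has mixed.

## 4 Theoretical Analysis

**Definition 4.1 (Linear MDP).** The features satisfy $\|\phi\|\le1$, $r_h=\phi^\top\theta_h$ and $\mathbb P_h(\cdot|x,a)=\phi(x,a)^\top\mu_h(\cdot)$. For some $R\ge1$, we have $\|\theta_h\|\le R$ and $\|\int f\,d\mu_h\|\le R$ for all measurable $f:\mathcal S\to[0,1]$. The standard normalization is $R=\sqrt d$.

**Theorem 4.2 (Lower bound).** Let $K$ exceed an absolute constant, $H=\lceil\log K\rceil$ and $d=\lceil4\log^{40}K\rceil$. For every $J\ge1$, $M\le K$ and $\beta>0$, there is a linear MDP with $R=\sqrt d$, a single initial state, two actions and at most three states per stage on which LMC-LSVI satisfies
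$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{K}{\sqrt J\,(M\log K)^{C}}.$$

In the main construction, two features have the same transitions but are fitted at different speeds. The difference between their estimates therefore reacts to any sudden change in the next stage's value. An action that extrapolates along this difference multiplies the change. That action is greedy only in brief bursts, so the buffer never holds enough of it to remove the effect. For $J=1$, the amplifying stages have bounded condition number on the coordinates in use.

For the upper bound, let $K\ge3$ and $\lambda\in[1,K/2]$. Let $\Gamma\ge1$ be a known bound on the information gain $\log\det(I+\lambda^{-1}\sum_{j\le K}\phi_j\phi_j^\top)$ over all sequences of features. With sufficiently large absolute constants, set
$$\iota=C\log\frac{KH|\mathcal A|}{\delta},\qquad M=\lceil7\iota\rceil,\qquad\alpha=C_1H\sqrt{\Gamma\iota^3},$$
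$$\sigma_n=C_2\iota\big(HR+\alpha\sqrt{n/K}\big),\qquad b_n=C_3\iota^2\sigma_n\sqrt{K/n}.$$

**Theorem 4.3 (Upper bound).** For every $J\ge1$ and $\delta\in(0,1)$, SGLD-LSVI uses $O(J|\mathcal A|d\iota)$ operations and $O(J|\mathcal A|)$ feature evaluations at each environment step. With probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(H^2\big(\Gamma+R\sqrt{\lambda\Gamma}\big)\sqrt K+H^{5/2}R\,\Gamma\sqrt{K/J}\Big),$$
where only powers of $\iota$ are hidden. In particular, $\lambda=1$, $R=\sqrt d$ and $\Gamma=d\log(1+K)$ give
$$\mathrm{Regret}(K)=\tilde O\big(dH^{3/2}\sqrt T+d^{3/2}H^2\sqrt{T/J}\big).$$

*Table 1: Regret and computation in linear MDPs, without logarithms. Earlier regret bounds are as stated by their authors.*

| Algorithm | Regret | Time per environment step |
|---|---|---|
| LSVI-UCB (Jin et al., 2020) | $d^{3/2}H^{3/2}\sqrt T$ | $d^2\lvert\mathcal A\rvert K$ |
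| LSVI-UCB++ (He et al., 2023) | $dH\sqrt T$ for large $T$ | $d^4H^2\lvert\mathcal A\rvert$, amortized |
| LMC-LSVI, $J\approx\kappa_k$ (Ishfaq et al., 2024a) | $d^{3/2}H^{3/2}\sqrt T$ | $(d^2+d\lvert\mathcal A\rvert)K$ |
| SGLD-LSVI, $J=H$ (this paper) | $d^{3/2}H^{3/2}\sqrt T$ | $dH\lvert\mathcal A\rvert$ |
| SGLD-LSVI, $J=1$ (this paper) | $d^{3/2}H^2\sqrt T$ | $d\lvert\mathcal A\rvert$ |

On the instances of Theorem 4.2 with $J=1$ and polylogarithmic $M$, LMC-LSVI has regret $\tilde\Omega(K)$ using full gradients. SGLD-LSVI has regret $\tilde O(\sqrt K)$ using single transitions.

**Remark 4.4.** The first bound in Theorem 4.3 allows $d\gg K$. Suppose that $R=O(1)$ and $\Gamma=\tilde O((K/\lambda)^{1/p})$ for some $p>1$. Then $\lambda=K^{1/(p+1)}$ gives the sublinear regret $\tilde O(H^{5/2}K^{1/2+1/(p+1)})$, however many weights there are. This tuning comes from the kernel bandit analysis of Whitehouse et al. (2023).

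## 5 Conclusion and Future Work

Langevin exploration is provably possible on the gradient budget of Q-learning, but warm starts alone do not achieve it. Several questions remain. Our lower bound concerns constant $J$ and $\beta$ with the prescribed ridge and step size. It does not apply to Adam LMCDQN, the deep variant of LMC-LSVI, which uses a target network. Our upper bound assumes fixed features, finitely many actions and non-adaptive initial states, and its dependence on $d$ and $H$ is not minimax optimal.

## A Related Work

**Langevin exploration.** The analyses of Xu et al. (2022), Ishfaq et al. (2024a,b), Jorge et al. (2024) and Lin et al. (2026) run the sampler until it is accurate. For example, the better bound of Ishfaq et al. (2024b) uses $\tilde\Theta(\kappa^{3/2}K^2H^2/\sqrt d)$ gradient steps in total. We use $KH$ single-transition steps per chain. Karbasi et al. (2023) batch Langevin updates, and Dwaracherla and Van Roy (2020) study one-step updates empirically. Zanette and Wainwright (2022) analyze Q-learning with second-order updates and leave first-order updates for future work.

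**Instability and target networks.** Baird (1995) showed that off-policy bootstrapping can diverge. Chen et al. (2022) and Fellows et al. (2023) show how target networks restore convergence. Wang et al. (2021) exhibit geometric error amplification offline, without Bellman completeness. In Theorem 4.2 the MDP is exactly linear and the agent collects its own data. The amplification comes from unfinished optimization.

**Effective dimension.** Yang et al. (2020) and Pavlovic et al. (2026) handle kernel MDPs through covering numbers. Hu and Simchi-Levi (2026) study minimax rates for Sobolev kernels. We make no claim of statistical optimality there.

**Borrowed ideas.** The maximum over samples is from Ishfaq et al. (2021). Cassel et al. (2024) obtain small ensembles by requiring optimism only along the optimal policy. Geometric step decay for least squares is studied by Ge et al. (2019), and growing target periods by Weissmann et al. (2026). Our restart rule combines the predicted-versus-realized test of Jiang et al. (2017) with the determinant argument of Abbasi-Yadkori et al. (2011). Lemma B.2 is a PAC-Bayes argument in the spirit of Mou et al. (2018). Inequality (8) is the one-step-back device of Agarwal et al. (2020). We do not use the regret theorems of Ishfaq et al. (2024a).

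## B Proof of the Regret Bound of SGLD-LSVI

### B.1 Supporting Lemmas

The first two lemmas concern one call of the sampler with $n\le K/\lambda$. The data $y_\tau=\phi_\tau^\top\theta+\varepsilon_\tau$ are fixed. With $\Lambda=\lambda I+\sum_\tau\phi_\tau\phi_\tau^\top$, we assume
$$\|\theta\|\le HR,\qquad|\varepsilon_\tau|\le H,\qquad\Big\|\sum_\tau\varepsilon_\tau\phi_\tau\Big\|_{\Lambda^{-1}}\le\alpha.\tag{5}$$
The output is $\mathbf w=(w^1,\dots,w^M)$.

**Lemma B.1 (Optimism and error bound).** For each fixed $\phi$, with probability at least $1-C\iota e^{-\iota}$,
$$0\le\max_i\phi^\top w^i-\phi^\top\theta\le b_n\|\phi\|_{\Lambda^{-1}}.\tag{6}$$

**Lemma B.2 (Change of measure).** Let $\mathcal N_n=\mathcal N(0,\sigma_n^2I)^{\otimes M}$. There is an absolute constant $C_0$, independent of $C_1$, such that every measurable set $\mathcal W$ satisfies
$$\Pr(\mathbf w\in\mathcal W)\le e^{C_0\Gamma\iota^3}\mathcal N_n(\mathcal W)+5e^{-\iota}.$$

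For the analysis, we imagine that interrupted sweeps are also completed. There are at most $K$ sweeps.

**Lemma B.3.** With probability at least $1-\delta/4$, stage $h$ of every sweep satisfies (5) with $\theta=\theta_h+\int V_{h+1}d\mu_h$, for all $h$.

### B.2 Regret Analysis

*Proof of Theorem 4.3.* Choosing an action or computing a label takes $M|\mathcal A|$ inner products, and (3) takes $O(Md)$ operations. This gives the running time.

**Bad states.** Fix a sweep, with design matrices $\Lambda_h$. Let $\mathcal B_h$ be the set of states at which (6) fails for some action at stage $h$, and let $\mathcal B_{H+1}=\emptyset$. Since $r_h+\mathbb P_hV_{h+1}\in[0,H-h+1]$, clipping preserves (6). Thus
$$0\le(Q_h-r_h-\mathbb P_hV_{h+1})(x,a)\le b_n\|\phi(x,a)\|_{\Lambda_h^{-1}}\quad\text{for }x\notin\mathcal B_h.\tag{7}$$

Let $q$ be a state distribution determined before the sweep starts. By Lemma B.1 and Fubini's theorem, the expectation of $q(\mathcal B_h)$, restricted to the event (5), is at most $C|\mathcal A|\iota e^{-\iota}$. Apply this to two families of distributions:

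- the stage-$h$ distribution of the optimal policy started from each $x_1^k$;
- the distribution $\mathbb P_{h-1}(\cdot|x_{h-1}^\tau,a_{h-1}^\tau)$ for each episode $\tau$ in the buffer.

By Lemma B.3, Markov's inequality and a union bound, with probability at least $1-\delta/2$ all these masses are at most $1/(2KH)$, in all sweeps and stages. Work on this event. It has three consequences.

First, no initial state lies in $\mathcal B_1$. Second, by (7),
$$V_1(x_1^k)-V_1^*(x_1^k)\ge\sum_h\mathbb E_{\pi^*}[Q_h-r_h-\mathbb P_hV_{h+1}]\ge-H/K .$$
Third, $\|\mu_h(\mathcal B_{h+1})\|_{\Lambda_h}^2\le\lambda R^2+1$. Since $b_n\ge2HR\sqrt\lambda$, Cauchy–Schwarz gives, for every $(x,a)$,
$$H\,\mathbb P_h(\mathcal B_{h+1}|x,a)\le b_n\|\phi(x,a)\|_{\Lambda_h^{-1}}.\tag{8}$$

**Number of cycles.** Consider a period with $m\ge2$ that acts on this sweep, so that $b=b_n$. Put $f_h=V_h-H\mathbf 1_{\mathcal B_h}$. The middle term of (7) is at most $H$ on $\mathcal B_h$. Summing along a trajectory and using (8) gives
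$$Z_k\le2b\sum_h\|\phi_h^k\|_{\Lambda_h^{-1}}+\sum_h\big[\mathbb P_hf_{h+1}(x_h^k,a_h^k)-f_{h+1}(x_{h+1}^k)\big].$$
The bracketed terms are martingale differences with range at most $2H$. By the maximal Azuma inequality, with probability $1-\delta/4$ their partial sums in every period are at most $H\sqrt{2mH\iota}\le b\sqrt{mH}$. Over any initial segment of the period, therefore,
$$\sum_kZ_k\le b\sqrt{mH}\Big(1+2\Big(\sum_{k,h}\|\phi_h^k\|^2_{\Lambda_h^{-1}}\Big)^{1/2}\Big).$$

A restart thus implies $\sum_{k,h}\|\phi_h^k\|^2_{\Lambda_h^{-1}}>1$. Since $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$, the product $\prod_h\det\Lambda_h$ at least doubles from one cycle to the next. So there are $O(H\Gamma)$ cycles and $N=O(H\Gamma\iota)$ periods.

**Summing the regret.** Periods with $m=1$ cost at most $NH$ in total. In any other period, the regret of episode $k$ is at most
$$H/K+Z_k+\Big(\sum_hr_h^k-V_1^{\pi^k}(x_1^k)\Big).$$
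With probability $1-\delta/4$, the last terms sum to at most $H\sqrt{2K\iota}$. By the restart rule, the shortfalls of a period sum to at most $3b\sqrt{mH}+H$.

The acting sweep had $n=\min\{Jm/2,\lfloor K/\lambda\rfloor\}$, so $Km/n\le2K/J+2\lambda m$. Hence
$$b\sqrt m=\tilde O\big(HR\sqrt{K/J}+H(R\sqrt\lambda+\sqrt\Gamma)\sqrt m\big).$$
Each such period follows a completed period of length $m/2$. So $\sum m\le2K$ and $\sum\sqrt m\le\sqrt{2NK}$. Substituting $N=O(H\Gamma\iota)$ proves the theorem. ∎

## C Proof of Supporting Lemmas

Write $\sigma=\sigma_n$, $\Sigma=K^{-1}\sum_\tau\phi_\tau\phi_\tau^\top$ and $S_t=U_t^\top U_t$. The definition of $\rho$ gives
$$\Sigma+\rho I\succeq\Lambda/K,\qquad\rho n\le\iota,\qquad K^{-2}\le(1-\rho)^n\le\rho,\qquad\sum_t\gamma_t\le\frac1{2\rho}.$$
The martingales in Sections C.2 and C.3 reveal the indices in the order $t=n-1,\dots,0$. In this order, $U_{t+1}$ is known before $\tau_t$.

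### C.1 Proof of Proposition 3.1

Unrolling (3) gives $\bar w$ and $\Psi$. Next,
$$\gamma_t(S_{t+1}-S_t)=(2-\gamma_t\|\varphi_t\|^2)v_tv_t^\top\succeq v_tv_t^\top .$$
So $S_t$ increases to $S_n=I$. The matrix $\Psi$ is a convex combination of the $S_t$, hence $\Psi\preceq I$. Summation by parts gives $\sum_t\gamma_t(S_{t+1}-S_t)=(\Psi-S_0)/2$, which proves (4). ∎

Monotonicity of $S_t$ also gives
$$\Psi\succeq2\gamma_tS_{t+1}\ \text{ for all }t,\qquad\text{and hence}\qquad\Psi\succeq K^{-2}I.\tag{9}$$

### C.2 Proof of Lemma B.1

**Lemma C.1.** Fix a matrix $E$ with $d$ rows and a number $s>0$. With probability at least $1-3e^{-\iota}$, if $\|E^\top\Psi E\|\le s$ and $\sum_t\|E^\top v_t\|^2\le s$, then $\|\sum_t\varepsilon_{\tau_t}E^\top v_t\|\le\sigma\sqrt s/4$.

*Proof.* Let $F_t=\gamma_tE^\top U_{t+1}^\top$ if this matrix has norm at most $\sqrt s$, and $F_t=0$ otherwise. It is predictable. Under the hypotheses, (9) shows that no truncation occurs, so $F_t\varphi_t=E^\top v_t$.

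The variables $Y_t=\|F_t\varphi_t\|^2\in[0,s]$ have conditional means $\bar Y_t=\operatorname{tr}(F_t\Sigma F_t^\top)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum(\bar Y_t/2-Y_t)/s)$ is a supermartingale. Outside an event of probability $e^{-\iota}$, the hypotheses therefore give $\sum\bar Y_t\le4\iota s$.

Let $g=K^{-1}\sum_\tau\varepsilon_\tau\phi_\tau$. The martingale differences $F_t(\varepsilon_{\tau_t}\varphi_t-g)$ have norm at most $2H\sqrt s$ and conditional second moment at most $H^2\bar Y_t$. By Lemma E.1, their sum has norm at most $CH\iota\sqrt s$.

Finally, (5) gives $\|g\|_{(\Sigma+\rho I)^{-1}}\le\alpha/\sqrt K$, so
$$\sum_t\|F_tg\|\le\frac\alpha{\sqrt K}\sum_t(\bar Y_t+\rho s)^{1/2}\le\alpha\sqrt{5\iota sn/K}.$$
Take $C_2$ large. ∎

Now let $W=\phi^\top\Psi\phi$. We may assume $\phi\neq0$.

**The mean.** By (4) and (9), $W/\|\phi\|^2\in[K^{-2},1]$. Apply Lemma C.1 with $E=\phi$ and $O(\iota)$ dyadic values of $s$, one of which lies in $[W,2W]$. Inequality (4) verifies the hypotheses and gives $\|U_0\phi\|^2\le W$. Thus
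$$|\phi^\top(\bar w-\theta)|\le HR\sqrt W+\sigma\sqrt{2W}/4\le\sigma\sqrt W .$$
The maximum of $M$ independent standard normals lies in $[1,C\sqrt\iota]$ with probability at least $1-2e^{-\iota}$. Hence
$$0\le\max_i\phi^\top w^i-\phi^\top\theta\le C\sigma\sqrt{\iota W}.\tag{10}$$

**The variance.** Let $q_t=\mathbb EU_t\phi=(I-\gamma_t\Sigma)q_{t+1}$ and $\bar W=2\sum_t(\gamma_t-\gamma_{t+1})\|q_{t+1}\|^2$. For an eigenvalue $a\in[0,1]$ of $\Sigma$, put $c_t=\prod_{j\ge t}(1-\gamma_ja)$. Telescoping gives $\sum_t\gamma_tac_{t+1}\le1$. Therefore
$$2\sum_t(\gamma_t-\gamma_{t+1})c_{t+1}^2\le\min\{1,\ 2\rho/a+\rho\}\le\frac{4\rho}{a+\rho},$$
and so $\bar W\le4\rho K\|\phi\|^2_{\Lambda^{-1}}$.

The deviation $z_t=U_t\phi-q_t$ satisfies
$$z_t=(I-\gamma_t\varphi_t\varphi_t^\top)z_{t+1}+\xi_t,\qquad\xi_t=\gamma_t(\Sigma-\varphi_t\varphi_t^\top)q_{t+1}.$$
The $\xi_t$ are independent and centered. The argument for (4) and (9), with $\Sigma$ in place of $\varphi_t\varphi_t^\top$, gives
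$$\|\xi_t\|^2\le\bar W,\qquad\sum_t\mathbb E\|\xi_t\|^2\le\sum_t\gamma_t^2\|q_{t+1}\|_\Sigma^2\le\bar W .$$
Expand $\|z_t\|^2$ and use $2|\varphi_t^\top\xi_t||\varphi_t^\top z_{t+1}|\le\|\xi_t\|^2+(\varphi_t^\top z_{t+1})^2$. This yields
$$\|z_t\|^2\le\|z_{t+1}\|^2+2\xi_t^\top z_{t+1}+2\|\xi_t\|^2 .$$

Stop when $\|z_t\|^2$ first exceeds $L=C'\iota^2\bar W$. By Lemma E.1, with probability at least $1-4e^{-\iota}$, the stopped sums of $\xi_t^\top z_{t+1}$ are at most $C\iota\sqrt{L\bar W}$, and $\sum\|\xi_t\|^2\le C\iota\bar W$. For large $C'$, these bounds rule out stopping. Consequently
$$W\le2\bar W+2L\le C\iota^3(K/n)\|\phi\|^2_{\Lambda^{-1}}.$$
Together with (10), this proves (6) for large $C_3$. ∎

### C.3 Proof of Lemma B.2

We first bound $X=\operatorname{tr}(I-S_0)$. It is the sum of the increments $\operatorname{tr}(S_{t+1}-S_t)\in[0,1]$. Write $U_0=PU_t$, where the contraction $P$ depends only on $\tau_0,\dots,\tau_{t-1}$. Once $U_t$ is revealed, the remaining increments sum to
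$$\operatorname{tr}\big(U_t^\top(I-P^\top P)U_t\big)\le\operatorname{tr}(I-P^\top P)\le2\operatorname{tr}(I-P).$$
We have $\mathbb EP=\prod_{j<t}(I-\gamma_j\Sigma)$. Summing over the eigenvalues $a$ of $\Sigma$, the conditional mean of the remainder is at most
$$2\sum_a\min\{1,a/(2\rho)\}\le2\sum_a\log(1+a/\rho)\le2\Gamma .$$
Markov's inequality at successive crossing times gives $\Pr(X\ge j(6\Gamma+1))\le3^{-j}$. So $X\le C\Gamma\iota$ with probability at least $1-e^{-\iota}$.

By (4), both $\operatorname{tr}(I-\Psi)$ and $\sum\|v_t\|^2$ are at most $X$. On $[K^{-2},1]$ we have $\log(1/x)\le3\iota(1-x)$, so $\log\det\Psi^{-1}\le C\Gamma\iota^2$. Lemma C.1 with $E=I$ and $s=C\Gamma\iota$ gives $\|\bar w\|^2\le C\sigma^2\Gamma\iota$.

Fix indices for which these bounds hold, and write $w^i=\bar w+\zeta^i$. Since $\Psi\preceq I$, the log density of $\mathbf w$ relative to $\mathcal N_n$ is at most
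$$\frac M2\log\det\Psi^{-1}+\frac{M\|\bar w\|^2}{2\sigma^2}+\frac{\bar w^\top\sum_i\zeta^i}{\sigma^2}.$$
The last term is a centered Gaussian of variance at most $M\|\bar w\|^2/\sigma^2$. So the log density is at most $C_0\Gamma\iota^3$, except with probability $e^{-\iota}$. Integrate over $\mathcal W$ and average over the indices. No constant here depends on $\alpha$. ∎

### C.4 Proof of Lemma B.3

Only the last condition of (5) needs proof. Put $s=C_0\Gamma\iota^3+\iota$, and choose $C_1$ so that $\alpha^2\ge H^2(\Gamma+2s)$.

For a given sweep, let $\mathcal W_h$ be the set of tuples $\mathbf w$ whose value function $V_{h+1}$ violates that condition on the stage-$h$ buffer. This set is determined before the sweep starts. By Lemma E.2, each fixed $\mathbf w$ belongs to $\mathcal W_h$ with probability at most $e^{-s}$. There are at most $K$ possible values of $n$, so Fubini's theorem gives $\mathbb E\,\mathcal N_n(\mathcal W_h)\le Ke^{-s}$.

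Condition (5) holds at stage $H$, where all $\varepsilon_\tau$ vanish. Apply Lemma B.2 to the call at stage $h+1$, conditionally on its inputs and the buffer. The probability that (5) holds at stage $h+1$ and fails at stage $h$ is at most $(K+5)e^{-\iota}$. Sum over stages and sweeps. ∎

## D Proof of the Lower Bound for LMC-LSVI

Put
$$\ell=\log K,\qquad G=\ell^{20},\qquad\sigma=\beta^{-1/2},\qquad\nu=\sigma\sqrt{J/K}.$$
All estimates are for large $K$, uniformly in $J,M,\beta$. We ignore the rounding of window lengths.

Our instances use three coordinates $e_0,e_1,e_2$, have $R\le2G$, and end in a terminal state after at most $\ell$ stages. Adding zero coordinates and prefixing reward-free single-state stages does not affect the regret, and gives the stated $d$ and $H$. Below, $H$ is the horizon before this padding.

Let $\hat w^k$ minimize $L_h^k$. For each chain, the $J$ steps of (2) amount to
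$$w^k=B_kw^{k-1}+(I-B_k)\hat w^k+\zeta^k,\qquad B_k=A_k^J,\qquad A_k=I-\frac{\Lambda_h^k}{2\lambda_{\max}(\Lambda_h^k)}.\tag{11}$$
Given the past, $\zeta^k$ is centered Gaussian with covariance $\sigma^2(I-B_k^2)(I+A_k)^{-1}(\Lambda_h^k)^{-1}$. Since $\|\hat w^k\|\le HK$, with probability at least $1-e^{-\ell^3}$ all weights have norm at most $(1+\sigma)K^3$ on the coordinates in use.

### D.1 The Last Stage and Extreme Temperatures

In all our instances $\Lambda_H^k$ is diagonal. Suppose that the feature $\varrho e_j$ has reward $r$ and was played $n_k$ times before episode $k$. Put $\tilde n_k=n_k+\varrho^{-2}$. A chain's estimate $X_k$ of $r$ satisfies
$$X_k=(1-a_k)X_{k-1}+a_k\,r\,n_k/\tilde n_k+\chi_k,\tag{12}$$
where the *rate* $a_k$ and the conditional variance of the Gaussian $\chi_k$ obey
$$a_k\ge\frac13\min\Big\{1,\frac{J(\Lambda_H^k)_{jj}}{\lambda_{\max}(\Lambda^k_H)}\Big\},\qquad\frac{a_k\sigma^2}{2\tilde n_k}\le\operatorname{Var}\chi_k\le\frac{2a_k\sigma^2}{\tilde n_k}.$$
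Unroll (12) over the last $L$ episodes. Then $X_k$ is a convex combination of $X_{k-L}$ and the targets $rn_t/\tilde n_t$, plus an accumulated noise $\Xi$.

**Lemma D.1.** Let $\mathcal F$ be the event that $a_t\ge a$ and $\tilde n_t\ge\sigma^2/s^2$ for $k-L<t\le k$. Then $\Pr(\mathcal F,\ |\Xi|>x)\le(2/a)e^{-x^2/(4s^2)}$.

*Proof.* The conditions are predictable. Whenever they fail, replace $a_t$ by $1$ and $\chi_t$ by $0$. This changes nothing on $\mathcal F$. By convexity, for real $\vartheta$,
$$\mathbb E[e^{\vartheta\Xi_t}\mid\text{past}]\le e^{(1-a_t)\vartheta\Xi_{t-1}+a_t\vartheta^2s^2}\le(1-a)e^{\vartheta\Xi_{t-1}}+e^{\vartheta^2s^2}.$$
Hence $\mathbb Ee^{\vartheta\Xi}\le e^{\vartheta^2s^2}/a$. Take $\vartheta=\pm x/(2s^2)$. ∎

**Low temperature: $\sigma<1/\ell$.** Take $H=1$, with arms $e_1,e_2$ and rewards $1/2$ and $1$. The law of the first action does not depend on the rewards. Assign them so that the worse arm is played first with probability at least $1/2$.

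Apply Lemma D.1 from episode zero, with $s=\sigma$ and $a=1/(3K)$. With probability $1-o(1)$, all accumulated noises stay below $1/20$. While only the worse arm has been played, its rate is at least $1/2$ and its target is at least $1/4$. Its estimates then exceed $1/8-1/20>1/20$, so the better arm is never played. The expected regret is at least $K/5$.

**High temperature: $\sigma\ge1/\ell$ and $\nu>G^{-5}$.** Take $H=2$. The first stage moves uniformly to one of three states. One forces $e_1$, with reward $\Delta=\min\{1,\sigma/\sqrt K\}\ge G^{-5}/\sqrt J$. One forces $e_2$, with reward $0$. The third offers both, with ties going to $e_2$.

With probability $1-o(1)$, both counts lie in $[k/4,k]$ for all $k\ge K/4$, and then both rates are at least $c$. Fix $k>K/2$. Apply Lemma D.1 with $L=\ell^2$ and $s=C\sigma/\sqrt K$. With probability at least $1/2$, the current count bounds hold and the following are all at most $Cs\sqrt{\log(2M)}$ in absolute value:

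- the $M$ estimates for $e_1$ in episode $k$;
- the first chain's estimate for $e_2$ in episode $k-1$.

That chain's fresh noise on $e_2$ is conditionally independent of these and has standard deviation at least $cs$. So $e_2$ is greedy with probability at least $(2M)^{-C}$, at a cost of $\Delta/3$. Summing over $k$ proves the theorem in this case.

### D.2 The Amplifying Instance

From now on $\sigma\ge1/\ell$ and $\nu\le G^{-5}$. Hence $J/K\le\ell^2\nu^2\le G^{-9}$. Put
$$\Delta=G\nu,\qquad\Delta_h=12^{H-h}\Delta,\qquad u=e_1+e_2,\qquad g=e_1-e_2 .$$
Let $H$ be the largest integer with $\Delta_2\le10^{-3}$. Then $4\le H\le\ell$ and $\Delta_2\ge c$.

The features are $\phi=\psi/G$. We work with $\psi$ and the weights $w/G$. In these units (11) keeps its form, with $\Lambda_h^k=G^2I+\sum\psi\psi^\top$. Stages $2,\dots,H$ have states $s_0,s_1,s_2$ and actions $0,1$.

- **Stage 1.** There is one state, with feature $e_0$ and reward $0$. It moves to $s_j$ with probability $p_j$, where $(p_0,p_1,p_2)\propto(1,1/J,1/(4J))$.
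- **Stages $2\le h<H$.** The features are $\psi(s_j,a)=e_j$, with two exceptions:
$$\psi(s_0,1)=e_0+g/\sqrt J\ \text{ at }h=2,\qquad\psi(s_1,1)=e_1+200g\ \text{ at }h\ge3 .$$
The reward vector is $(\frac12,\frac12,\frac12+\Delta_h)$. The transition measure is $e_0\delta_{s_0}+u\,\varpi_h$. The distribution $\varpi_h$ on $(s_1,s_2)$ is $(\frac45,\frac15)$, except that $\varpi_{H-1}=(1-G^{-2},G^{-2})$.
- **Stage $H$.** The *safe* feature $e_0$ has reward $\frac12$. The *risky* feature $Ge_1$ has reward $\frac12-\Delta$. State $s_0$ forces the safe feature, $s_2$ forces the risky one, and $s_1$ offers both.

Since $g^\top e_0=g^\top u=0$, actions do not affect transitions. This is therefore a valid linear MDP, and the state at each stage $2\le h<H$ has law $p$. At these stages action $0$ is optimal, and the parameter $w_h^*$ of $Q_h^*$ satisfies $g^\top w_h^*=-\Delta_h$. For $h\ge2$ we have $V_h^*/(H-h+1)\in[0.49,0.51]$. A policy that takes action $1$ at $s_0$ in stage 2 has regret at least $c/\sqrt J$.

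**The good event.** Let $k_0=K/\ell^{10}$, and let $\theta_h^k$ be the parameter of $r_h+\mathbb P_hV_{h+1}^k$. With probability at least $1-e^{-\ell^2}$, all weights have norm at most $K^4$ and the following hold.

- **(G1)** For $k\ge K/G^2$, every state's visit count is $1+o(1)$ times its mean.
- **(G2)** For $3\le h<H$ and at all times, the number of plays of $(s_1,1)$ is at most $\ell^3+2p_1N$, where $N$ counts the episodes so far in which that action was greedy.
- **(G3)** For $k\ge k_0$, $2\le h<H$ and every chain, $\|\hat w^k-\theta_h^k\|+\|\zeta^k\|\le\ell^{10}\nu$.
- **(G4)** For $k\ge k_0$, every chain estimates the safe reward within $\ell^{10}\nu$ and the risky reward within $\ell^{10}\Delta$.

Statement (G1) is a Chernoff bound, since all the means exceed $cG^5$. Statement (G2) follows from the martingale Chernoff bound.

For (G3), choose any action in each of the three states. The three features satisfy $\sum\psi\psi^\top\succeq I/4$. At $h\ge3$ this holds because $e_1$ is a convex combination of $e_1+200g$ and $e_2$. At $h=2$ it follows from Cauchy–Schwarz. Writing $N_j$ for the visit count of $s_j$, (G1) then gives
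$$\lambda_{\min}(\Lambda_h^k)\ge G^2+N_2/4\ge ck/J,\qquad\lambda_{\max}(\Lambda_h^k)\le Ck,\qquad B_k\preceq(1-c)I.\tag{13}$$
Apply Lemma E.2 to the indicators of the three next states, and a Gaussian tail bound to $\zeta^k$. The quantity in (G3) is at most
$$C\ell^{3/2}(H+\sigma)\lambda_{\min}^{-1/2}+CG^2H\lambda_{\min}^{-1}\le C\ell^9\nu+CG^2\ell^{13}\nu^2\le\ell^{10}\nu .$$

For (G4), let $n_k$ be the risky count. For $k\ge K/G^2$, (G1) shows that the safe count is at least $k/3$ and that
$$ck/(JG^2)\le n_k\le Ck/J.\tag{14}$$
So the risky rate is at least $c$ and the safe rate is at least $c/G^2$. Both targets are within $CG^4J/K\le\nu$ of the true rewards. At stage $H$ we always unroll (12) over $G^3$ episodes in this range. Each estimate then has error at most $2\nu+|\Xi|$. Lemma D.1 with $x=\ell^2s$ gives (G4), taking $s=C\ell^5\nu$ for the safe feature and $s=C\ell^5\Delta$ for the risky one.

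### D.3 Rare Bursts at the Last Stage

Call an episode *active* if the risky feature is greedy at $s_1$ in stage $H$. Call episode $k>K/2$ a *burst* if all of the following hold:

- at most $K/G$ earlier episodes were active;
- none of the previous $\ell^4$ episodes was active;
- the first chain's risky estimate in episode $k$ is at least $\frac12+150\Delta$.

**Lemma D.2.** The expected number of bursts is at least $K(MG)^{-C}$.

*Proof.* Let $\omega=500\log(MG)\le C\ell$ and $n_*=\omega\sigma^2/\Delta^2=\omega K/(JG^2)$. We count the active episodes in three groups.

First, an active episode increases $n_k$ with conditional probability at least $c/J$. So the expected number of active episodes with $n_k<n_*$ is at most $CJn_*$.

Second, suppose that $k-G^3\ge3Jn_*$ and $n_{k-G^3}\ge n_*$. On the good event, both counts are at least $n_*$ throughout the window. Activity then requires some accumulated noise to exceed $\Delta/4$ in absolute value. By Lemma D.1, the probability that episode $k$ is active and in this group is at most
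$$CMG^2e^{-\omega/64}+e^{-\ell^2}\le G^{-4}.$$

Third, at most $3Jn_*+2G^3$ episodes fall in neither case.

The expected number of active episodes is therefore at most $CJn_*$. State $s_1$ has probability at most $C/J$, and the forced risky plays have mean at most $CK/(JG^2)$. Hence $\mathbb En_K\le Cn_*$. By Markov's inequality, with probability $0.9$ we have $n_K\le Cn_*$ and at most $K/G$ active episodes. In that case only $o(K)$ episodes have an active one among their $\ell^4$ predecessors.

For $k>K/2$, apply Lemma D.1 with $a=c$ and $s=C\Delta$, using (14). With probability $0.9$, the first chain's risky estimate in episode $k-1$ is at least $\frac12-C\Delta$.

Thus, on average over $k>K/2$, with probability at least $1/2$ the past satisfies this last bound, the first two burst conditions, (14) and $n_k\le Cn_*$. Given such a past, (12) makes the new estimate Gaussian, with mean at least $\frac12-C\Delta$ and variance at least $c\Delta^2/\omega$. It exceeds $\frac12+150\Delta$ with probability at least $e^{-C\omega}$. ∎

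### D.4 Amplification

The next two lemmas are deterministic on the good event. Let $L=\ell^2$.

For $3\le h<H$, the coordinate $e_0$ decouples in (11). Its new error is a convex combination of its old error and the error of $V_{h+1}^k(s_0)$, plus at most $\ell^{10}\nu$. By (13), each stage adds at most $C\ell^{10}\nu$ to the error, after a delay of $L$ episodes. Starting from (G4), we obtain
$$|V_h^k(s_0)-V_h^*(s_0)|\le\ell^{12}\nu\qquad(h\ge3,\ k\ge2k_0).$$

For a chain at stage $2\le h<H$, put $z^k=w^k-w_h^*$ and $y_h^k=\int(V_{h+1}^k-V_{h+1}^*)\,d\varpi_h$. For $k\ge2k_0$, (11) and (G3) give
$$z^k=B_kz^{k-1}+y_h^k(I-B_k)u+\xi^k,\qquad\|\xi^k\|\le\ell^{13}\nu.\tag{15}$$

**Lemma D.3 (Quiet episodes).** Let $2\le h<H$ and $k\ge2k_0+(H-h)L$. Suppose that no episode in $[k-(H-h)L,k]$ is active. Then every chain at stage $h$ has $\|z^k\|\le\Delta_h/2$. The exceptional action at stage $h$ is not greedy, and $\|V_h^k-V_h^*\|_\infty\le\Delta_h$.

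*Proof.* We use backward induction on $h$. For $t\in(k-L,k]$ we have $|y_h^t|\le\Delta_{h+1}$. For $h=H-1$ this follows from (G4), because $\ell^{10}\nu+G^{-2}\ell^{10}\Delta\le\Delta$. For smaller $h$ it is the induction hypothesis.

Let $f^t=B_tf^{t-1}+y_h^t(I-B_t)u$, with $f^{k-L}=0$. By (13) and (15),
$$\|z^k-f^k\|\le2(1-c)^LK^4+C\ell^{13}\nu\le\Delta .$$

Let $a_t=\lambda_{\min}(I-B_t)$. Concavity of $x\mapsto1-(1-x)^J$ gives $I-B_t\preceq a_t\Lambda_h^t/\lambda_{\min}(\Lambda_h^t)$. Whatever actions were played,
$$u^\top\Lambda_h^tu=2G^2+N_1+N_2\le25\lambda_{\min}(\Lambda_h^t).$$
Jensen's inequality in the eigenbasis of $B_t$ now yields
$$\|f^t\|^2\le\|f^{t-1}\|_{B_t}^2+(y_h^t)^2\|u\|^2_{I-B_t}\le(1-a_t)\|f^{t-1}\|^2+25a_t\Delta_{h+1}^2 .$$
So $\|f^k\|\le5\Delta_{h+1}$ and $\|z^k\|\le6\Delta_{h+1}=\Delta_h/2$.

It follows that $g^\top w^k\le-\Delta_h+\Delta_h/\sqrt2<0$ for every chain. The values of action $0$ lie strictly inside the clipping range, which gives the remaining claims. ∎

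**Lemma D.4 (Bursts).** In a burst, action $1$ is greedy at $s_0$ in stage 2.

*Proof.* By Lemma D.3, an exceptional action was greedy in at most $3k_0+\ell^4K/G\le4k_0$ earlier episodes. By (G2), it was played at most $Ck_0/J$ times at each stage $h\ge3$. At stage 2 it was played at most $4k_0$ times.

Let $D=k\operatorname{diag}(p)$. The features of the state in question have $\|\psi\|^2_{D^{-1}}\le CJ/k$ at stages $h\ge3$, and $\|\psi\|^2_{D^{-1}}\le C/k$ at stage 2. Together with (G1), this gives
$$(1-o(1))D\preceq\Lambda_h^k\preceq(1+o(1))D\qquad(2\le h<H).$$

Consequently $Y=2\lambda_{\max}(\Lambda_h^k)(\Lambda_h^k)^{-1}$ is within $o(J)$ of $\operatorname{diag}(2,2J,8J)$. We have $B_k=F(Y)$, where $F(x)=(1-1/x)^J$ satisfies $|F'|\le2/J$ on $[2,\infty)$. By Lemma E.3,
$$(I-B_k)u=\big(0,\ 1-F(2J),\ 1-F(8J)\big)+o(1).$$
Here $1-F(2J)\ge1-e^{-1/2}>0.39$ and $0.11\le1-F(8J)\le0.125$. So the last two coordinates are positive, and $g^\top(I-B_k)u\ge1/4$.

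We show by backward induction that $y_h^k\ge144\Delta_{h+1}=12\Delta_h$. For $h=H-1$ this follows from the definition of a burst. Suppose it holds at stage $h$. Lemma D.3 applies to episode $k-1$, so (15) gives
$$\|z^k-y_h^k(I-B_k)u\|\le0.6\Delta_h .$$
Therefore every chain satisfies
$$g^\top w^k\ge-\Delta_h+3\Delta_h-\Delta_h=\Delta_h,\qquad e_1^\top z^k\ge-\Delta_h,\qquad e_2^\top z^k\ge-\Delta_h.\tag{16}$$

If $h\ge3$, the action with feature $e_1+200g$ has estimated value at least $V_h^*(s_1)+199\Delta_h$. This level is below the clipping threshold. Hence
$$y_{h-1}^k\ge\tfrac45\cdot199\Delta_h-\tfrac15\Delta_h\ge144\Delta_h,$$
which completes the induction.

At $h=2$, (16) shows that every chain strictly prefers action $1$ at $s_0$. The estimates for action $0$ are within $o(1)H+\Delta_2$ of $(H-1)/2$. They lie strictly inside the clipping range, so the preference survives clipping. ∎

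*Proof of Theorem 4.2.* Section D.1 covers the extreme temperatures. In the remaining case, every burst on the good event costs at least $c/\sqrt J$ by Lemma D.4. By Lemma D.2,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{cK}{\sqrt J}\Big((MG)^{-C}-e^{-\ell^2}\Big).$$
Since $M\le K$ and $G=\log^{20}K$, this is the stated bound. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Pinelis, 1994, Theorem 3.4, with stopping).** Let $D_t$ be martingale differences in a Euclidean space with $\|D_t\|\le b$. Fix $s,x>0$. With probability at least $1-2e^{-x}$, every partial sum whose conditional second moments total at most $s^2$ has norm at most $C(s\sqrt x+bx)$.

**Lemma E.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\phi_\tau$ be predictable vectors and $\varepsilon_\tau$ martingale differences with $|\varepsilon_\tau|\le B$. Put $\Lambda_k=\lambda I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. With probability at least $1-e^{-s}$, for all $k$,
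$$\Big\|\sum_{\tau\le k}\varepsilon_\tau\phi_\tau\Big\|^2_{\Lambda_k^{-1}}\le B^2\big(\log\det(\Lambda_k/\lambda)+2s\big).$$

**Lemma E.3.** If $F$ is $L$-Lipschitz on an interval containing the spectra of symmetric matrices $X$ and $Y$, then $\|F(X)-F(Y)\|_{\mathrm F}\le L\|X-Y\|_{\mathrm F}$ in Frobenius norm.

*Proof.* Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigenpairs of $X$ and $Y$. The squared left side equals $\sum_{i,j}(F(x_i)-F(y_j))^2(u_i^\top v_j)^2$. Compare this with the same formula for the identity function. ∎
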